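\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dd}{\,\mathrm d}

\title{Scar Isolation by Orthogonality and Schr\"odinger Control\\
on Rationally Independent Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite connected compact metric graph with Kirchhoff conditions at
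interior vertices and a Dirichlet or Neumann condition at each exterior vertex.
Nguyen recently proved that, when the edge lengths are rationally independent,
the free Schr\"odinger equation is exactly controllable from a nonempty open set
in every positive time if and only if the Graph Geometric Control Condition
(GGCC) holds. We give a short proof of both implications.

Necessity requires exact eigenfunctions that concentrate on a prescribed cycle
or exterior-to-exterior path. Earlier constructions make a model eigenvalue
simple by degenerate perturbation theory and then cross the secular manifold
transversally. We replace the first step by an orthogonality identity for a
unitary matrix, and the second by one test function for a first-order operator.
Eigenvalue multiplicities play no role. The argument also recovers Nguyen's scar
theorem under his accessibility condition and his polynomial rate under his
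additional Diophantine condition. For rationally independent lengths, it extends
the necessity of GGCC to real bounded potentials.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Ammari, Duca, Joly and Le Balc'h~\cite{ADJL} introduced the Graph Geometric
Control Condition (GGCC), which amounts to asking that the control set meet
every cycle and every path between two exterior vertices. They showed that it
implies exact controllability of the Schr\"odinger equation, found special edge
lengths for which the converse fails, and conjectured the converse for almost
all lengths. Nguyen~\cite{Nguyen} proved it for the free equation and all
rationally independent lengths. The purpose of this paper is to give a simpler
proof of his theorem.

The difficulty lies in turning an uncontrolled cycle or path $K$ into
eigenfunctions that are small away from $K$. It is easy to choose auxiliary
lengths for which a sine wave on $K$, extended by zero, is an eigenfunction.
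Kronecker's theorem lets the true lengths imitate the auxiliary ones at high
frequency. Two problems remain. The auxiliary eigenspace may contain other
functions, which do not vanish outside $K$. Moreover, the frequencies supplied
by Kronecker's theorem need not belong to the spectrum.

Our first simplification deals with the unwanted eigenfunctions. Add a common
length $t$ to all auxiliary edges outside $K$. For distinct values of $t$ modulo
$2\pi$, the wave amplitudes outside $K$ are orthogonal. They lie in a fixed
finite-dimensional space, so they vanish for all but finitely many $t$
(Lemma~\ref{lem:orth}).

Our second simplification deals with the frequencies. The positive
eigenfrequencies of the graph are the positive eigenvalues of a self-adjoint
first-order operator, for which the auxiliary eigenfunction gives an explicit
approximate eigenvector. The spectral theorem then provides a true
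eigenfrequency nearby (Lemma~\ref{lem:near}).

The whole construction needed for necessity consists of these two lemmas, the
sine wave of Lemma~\ref{lem:model}, and Proposition~\ref{prop:transfer}.

\subsection{Main results}

Let $\G$ be a finite connected compact metric graph with edge set $\E$ and
lengths $\ell\in(0,\infty)^\E$. Loops and parallel edges are permitted. Vertices
of degree one are \emph{exterior}, and each carries a fixed Dirichlet or Neumann
condition. The others are \emph{interior} and carry the Kirchhoff conditions:
the function is continuous and its outgoing derivatives sum to zero. We write
$A=-\Delta_{\G,\ell}$ for the resulting nonnegative self-adjoint operator, which
has compact resolvent. A subgraph $K$ is \emph{primitive} if it is a simple
cycle, possibly with one or two edges, or a simple path between two exterior
vertices. Its total length is $L_K$.

Put $\T=\R/2\pi\Z$, and let $H_\ell$ be the closure of $\{k\ell:k\in\R\}$ in
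$\T^\E$. Call $\theta\in\T^\E$ \emph{$K$-isolating} if, when the edges are given
positive lengths congruent to $\theta$, the number $1$ is an eigenvalue and all
its eigenfunctions vanish outside $K$. The accessibility condition
$\operatorname{RAC}(K,\ell)$ of~\cite{Nguyen} asks that $H_\ell$ contain such a
phase for which, in addition, the eigenvalue is simple and the support is
exactly $K$.

\begin{theorem}[Scars on a prescribed primitive subgraph]
\label{thm:scar}
Let $K$ be primitive, and suppose that $H_\ell$ contains a $K$-isolating phase.
Then there are $k_n\to\infty$ and normalized eigenfunctions $Au_n=k_n^2u_n$ with
\begin{equation}
\label{eq:scar}
\|u_n\|_{L^2(\G\setminus K)}\longrightarrow0,
\qquad
|u_n|^2\dd x\rightharpoonup L_K^{-1}\dd x\big|_K .
\end{equation}
The hypothesis is satisfied if $\operatorname{RAC}(K,\ell)$ holds, and it is
satisfied for every primitive $K$ if $\ell$ is rationally independent.
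\end{theorem}

If the flow on $H_\ell$ is also Diophantine with exponent $\tau$, the mass
outside $K$ can be made $O(k_n^{-2/\tau})$; see Theorem~\ref{thm:rate}.

Now let $\omega$ be a nonempty open subset of the union of the open edges. The
equation
\begin{equation}
\label{eq:control}
i\partial_ty=Ay+\mathbf 1_\omega h
\end{equation}
is \emph{exactly controllable in time $T$} if any state in $L^2(\G)$ can be
steered to any other in time $T$ by some $h\in L^2((0,T)\times\omega)$. The main
theorem is the following.

\begin{theorem}[Nguyen's characterization]
\label{thm:control}
Let $\ell$ be rationally independent. If $(\G,\omega)$ satisfies GGCC, then
\eqref{eq:control} is exactly controllable in every time $T>0$. Otherwise it is
exactly controllable in no time $T>0$. In particular, this dichotomy holds for
Lebesgue-almost every $\ell$.
\end{theorem}

\subsection{Related work}

\paragraph{Control on graphs.}
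The graph-theoretic description of GGCC and its sufficiency, for all lengths and
bounded potentials, are Theorems~1.2 and~1.9 of~\cite{ADJL}. Sufficiency is
deduced there from observability of the wave equation. We include a short
stationary proof, based on the abstract resolvent criterion developed by Burq
and Zworski and by Miller; see~\cite{BZ,Miller,TW}. The necessity half of
Theorem~\ref{thm:control}, Theorem~\ref{thm:scar} and Theorem~\ref{thm:rate} are
due to Nguyen~\cite{Nguyen}. Remark~\ref{rem:rac} shows that our hypothesis on
$H_\ell$ is equivalent to his when $K\ne\G$.

\paragraph{Scars and secular geometry.}
Sine waves supported on a subgraph were studied by Schanz and Kottos~\cite{SK}.
Colin de Verdi\`ere~\cite[Theorems~2.1 and~4.1]{CdV} showed that, with Neumann
exterior conditions and rationally independent lengths, every primitive subgraph
supports a semiclassical measure. The plan of building a model scar, changing
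the lengths outside its support, and returning to the given metric by
Kronecker's theorem is his, and we keep it. He carries it out by splitting a
multiple eigenvalue to first order and by using the smoothness and
transversality of the secular manifold at a simple point. Nguyen develops that
method for mixed boundary conditions and resonant lengths, and makes it
quantitative. These two proofs are the closest to ours.

\paragraph{Scattering matrices and first-order operators.}
We use the bond scattering matrix of Kottos and Smilansky~\cite{KS} and the
torus flow of Barra and Gaspard~\cite{BG}; see also~\cite{BK}. Self-adjoint
first-order operators on directed graphs are treated by Carlson~\cite{Carlson}.
Quasimodes on an uncontrolled subgraph are used for the wave equation
in~\cite[Section~4.1]{ADJL}. The computation in Lemma~\ref{lem:orth} adapts the
usual proof that eigenspaces of a unitary matrix are orthogonal. It is related
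to the known fact that eliminating channels from a scattering matrix preserves
unitarity, as in~\cite[Lemma~IX.1]{VB}.

\paragraph{Contribution of this paper.}
What is new is the use of Lemmas~\ref{lem:orth} and~\ref{lem:near} in place of
the perturbative and geometric steps of~\cite{CdV,Nguyen}. No result of those
two papers is used. Besides the duality between control and observation, the
necessity proof relies only on Kronecker's theorem and the spectral theorem. As
a by-product we obtain necessity with a real bounded potential
(Corollary~\ref{cor:potential}), a case not treated in~\cite{Nguyen}.

\section{Scattering and arithmetic preliminaries}
\label{sec:prelim}

Everything in this section is standard. Each edge $e$ gives two directed bonds
$b,\bar b$, and $\B$ denotes the set of bonds. We write $\ell_b=\ell_e$, and
similarly for other quantities indexed by edges. For a function $u$ on $\G$, let
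$u_b(x)$ be its value at distance $x$ along $b$. Given $k>0$ and an edgewise
$H^2$ function $u$, set $w_b=\frac12\bigl(u_b+u_b'/(ik)\bigr)$. Then
\begin{equation}
\label{eq:split}
u_b(x)=w_b(x)+w_{\bar b}(\ell_b-x),
\qquad
u_b'(x)=ik\bigl(w_b(x)-w_{\bar b}(\ell_b-x)\bigr).
\end{equation}

For the $m$ bonds leaving a given vertex, put $\alpha_b=w_b(0)$ and
$\beta_b=w_{\bar b}(\ell_b)$. The Kirchhoff conditions say that
$\alpha_b+\beta_b$ is independent of $b$ and that $\sum\alpha_b=\sum\beta_b$.
Equivalently, $\alpha_b=\frac2m\sum_c\beta_c-\beta_b$, so that $\alpha$ is the
image of $\beta$ under an orthogonal reflection. The Dirichlet and Neumann
conditions read $\alpha=-\beta$ and $\alpha=\beta$. Hence there is a unitary
matrix $S$ on $\C^\B$, independent of $k$ and $\ell$, such that
\begin{equation}
\label{eq:vertex}
u\in\dom A\iff w(0)=Sw(\ell),
\qquad\text{where } w(\ell):=(w_b(\ell_b))_{b\in\B}.
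\end{equation}

The edgewise solutions of $-u''=k^2u$ are the functions $\Phi_ka$, $a\in\C^\B$,
given by
\[
(\Phi_ka)_b(x)=a_be^{ikx}+a_{\bar b}e^{ik(\ell_b-x)}.
\]
For these, $w_b(x)=a_be^{ikx}$. For $\theta\in\T^\E$ define
\[
D(\theta)=\operatorname{diag}(e^{i\theta_b})_{b\in\B},
\qquad
W(\theta)=\ker\bigl(I-SD(\theta)\bigr).
\]
By \eqref{eq:vertex}, for every choice of lengths and every $k>0$,
\begin{equation}
\label{eq:secular}
\Phi_k:W(k\ell)\longrightarrow\ker(A-k^2)\quad\text{is an isomorphism.}
\end{equation}

Put $I_e(a)=|a_b|^2+|a_{\bar b}|^2$. The \emph{support} of $a$ is the union of
the edges with $I_e(a)>0$. Expanding $|\Phi_ka|^2$ and integrating the cross
term gives, for every $a\in\C^\B$ and every interval $J\subset e$,
\begin{equation}
\label{eq:mass}
\Bigl|\int_J|\Phi_ka|^2\dd x-|J|\,I_e(a)\Bigr|\le\frac{I_e(a)}{k}.
\end{equation}

Let $d$ be the distance on $\T^\E$ induced by the maximum norm. By Kronecker's
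theorem, $H_\ell=\T^\E$ when $\ell$ is rationally independent. For any $\ell$,
each $\theta\in H_\ell$ is a limit of points $t_n\ell$ with $t_n\to+\infty$,
because the pigeonhole principle gives arbitrarily large $t$ with $t\ell$
arbitrarily close to $0$ in $\T^\E$. Below, $\ell_{\min}=\min_e\ell_e$, and
constants $C$ never depend on $n$ or on the frequency.

\section{Primitive supports and the model scar}
\label{sec:model}

The two lemmas of this section are versions of facts found
in~\cite{CdV,Nguyen}. The first serves to identify the limit measure and to
prove sufficiency. It is not needed for necessity.

\begin{lemma}[Supports]
\label{lem:support}
Let $\theta\in\T^\E$ and $a\in W(\theta)$.
\begin{enumerate}
\item[(i)] If $a\neq0$, its support contains a primitive subgraph.
\item[(ii)] If the support lies in a primitive $K$, then $I_e(a)$ is the same
for all edges $e\subset K$.
\end{enumerate}
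\end{lemma}

\begin{proof}
Give the edges positive lengths congruent to $\theta$, and let $\phi=\Phi_1a$.
Then $\phi$ satisfies the vertex conditions, and
$|\phi|^2+|\phi'|^2=2I_e(a)$ at every point of $e$.

Suppose that an interior vertex is a leaf of the support. The Kirchhoff
conditions give $\phi=\phi'=0$ there, so $I_e(a)=0$ on the adjacent edge of the
support, a contradiction. Thus the support either contains a cycle or is a
forest whose leaves are exterior. This proves (i).

In (ii), where two edges of $K$ meet, the values of $\phi$ on them agree and the
outgoing derivatives are opposite. So $|\phi|^2+|\phi'|^2$ is constant along $K$.
\end{proof}

\begin{lemma}[Model scar]
\label{lem:model}
For each primitive $K$ there are phases $(\theta_e)_{e\subset K}$ such that
$W(\theta)\ne0$ for every choice of the remaining phases.
\end{lemma}

\begin{proof}
Give each edge of $K$ the length $2\pi$, increased by $\pi/2$ for each of its
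ends that is a Neumann exterior vertex. Give the other edges arbitrary positive
lengths. Parametrize $K$ by arclength $s$, starting from a vertex if $K$ is a
cycle and from an end if it is a path. Start at $s=-\pi/2$ if that point is a
Neumann end, and at $s=0$ otherwise.

Then $\cos s=0$ at Neumann ends, and $s\in2\pi\Z$ at all other vertices of $K$.
At each interior vertex of $K$, the function $\sin s$ vanishes and has outgoing
derivatives $1$ and $-1$ along $K$. Its extension by zero is therefore an
eigenfunction with eigenvalue $1$. Apply \eqref{eq:secular} with $k=1$.
\end{proof}

\section{Scar isolation by orthogonality}
\label{sec:orth}

Fix a primitive $K$, and let $P$ be the orthogonal projection of $\C^\B$ onto
the coordinates of the bonds outside $K$. By \eqref{eq:secular},
\[
\theta\text{ is $K$-isolating}\iff W(\theta)\ne0\ \text{ and }\ PW(\theta)=0 .
\]

\begin{lemma}[Orthogonality]
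\label{lem:orth}
Let $\theta\in\T^\E$, and let $\theta^t$ be obtained by adding $t\in\T$ to every
phase outside $K$. Then $PW(\theta^t)=0$ for all but finitely many $t$.
Consequently, a $K$-isolating phase exists.
\end{lemma}

\begin{proof}
We have $SD(\theta^t)=Ue^{itP}$, where $U=SD(\theta)$ is unitary. If
$a\in W(\theta^t)$ and $a'\in W(\theta^s)$, then
\[
\langle a,a'\rangle
=\langle Ue^{itP}a,\,Ue^{isP}a'\rangle
=\langle a,a'\rangle+\bigl(e^{i(t-s)}-1\bigr)\langle Pa,Pa'\rangle .
\]
So the subspaces $PW(\theta^t)$, $t\in\T$, are pairwise orthogonal, and at most
$\operatorname{rank}P$ of them are nonzero. If $\theta$ is taken from
Lemma~\ref{lem:model}, then also $W(\theta^t)\ne0$ for every $t$. This gives the
last assertion.
\end{proof}

\section{Transfer to the target metric}
\label{sec:transfer}

\begin{lemma}[A nearby eigenfrequency]
\label{lem:near}
If $W(\theta)\neq0$ and $t\in\R$, there is $k\in\R$ with $W(k\ell)\ne0$ and
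$|k-t|\le d(t\ell,\theta)/\ell_{\min}$.
\end{lemma}

\begin{proof}
Let $M=-i\,\mathrm d/\mathrm dx$ act in $\bigoplus_{b\in\B}L^2(0,\ell_b)$ on the
$H^1$ functions with $w(0)=Sw(\ell)$. Integration by parts shows that the
adjoint boundary condition is $w(\ell)=S^*w(0)$, so $M$ is self-adjoint. Its
resolvent is compact. The solutions of $-iw'=kw$ are $w_b=a_be^{ikx}$, so the
spectrum of $M$ is $\{k\in\R:W(k\ell)\neq0\}$.

Write $\theta\equiv t\ell+\delta\pmod{2\pi}$ with
$\max_e|\delta_e|=d(t\ell,\theta)$. Choose $0\ne a\in W(\theta)$ and set
\[
w_b(x)=a_be^{i(t+\delta_b/\ell_b)x}.
\]
Then $Sw(\ell)=SD(\theta)a=w(0)$, so $w\in\dom M$. Moreover,
$\|(M-t)w\|\le\ell_{\min}^{-1}\,d(t\ell,\theta)\,\|w\|$. By the spectral
theorem, $M$ has spectrum within $d(t\ell,\theta)/\ell_{\min}$ of $t$.
\end{proof}

\begin{proposition}[Transfer]
\label{prop:transfer}
Let $\theta$ be $K$-isolating, and let $t_n\to+\infty$ with
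$\varepsilon_n:=d(t_n\ell,\theta)\to0$. For large $n$ there are normalized
eigenfunctions $Au_n=k_n^2u_n$ with
\[
|k_n-t_n|\le C\varepsilon_n,
\qquad
\|u_n\|_{L^2(\G\setminus K)}\le C\varepsilon_n .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:near} gives $k_n=t_n+O(\varepsilon_n)$ with $W(k_n\ell)\ne0$.
In particular, $d(k_n\ell,\theta)=O(\varepsilon_n)$. Choose $a_n\in W(k_n\ell)$
so that $u_n=\Phi_{k_n}a_n$ has norm one. By \eqref{eq:mass}, the $a_n$ are
bounded. Since $P$ vanishes on the kernel of $I-SD(\theta)$, there is a matrix
$Q$ with
\begin{equation}
\label{eq:factor}
P=Q\bigl(I-SD(\theta)\bigr).
\end{equation}
Therefore $Pa_n=QS\bigl(D(k_n\ell)-D(\theta)\bigr)a_n=O(\varepsilon_n)$. Now
apply \eqref{eq:mass} to the edges outside $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scar}]
Let $\theta\in H_\ell$ be $K$-isolating, and choose $t_n\to+\infty$ with
$t_n\ell\to\theta$. Proposition~\ref{prop:transfer} gives the first limit in
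\eqref{eq:scar}.

Any limit point $a$ of the bounded sequence $(a_n)$ lies in $W(\theta)$, so it
is supported in $K$. It satisfies $\sum_e\ell_eI_e(a)=1$ by \eqref{eq:mass}.
Lemma~\ref{lem:support}(ii) gives $I_e(a)=1/L_K$ for $e\subset K$. Hence
$I_e(a_n)$ tends to $1/L_K$ on $K$ and to $0$ elsewhere. By \eqref{eq:mass},
$\int_J|u_n|^2\to|J\cap K|/L_K$ for every interval $J$ in an edge, which proves
the second limit.

The condition $\operatorname{RAC}(K,\ell)$ implies the hypothesis by definition.
If $\ell$ is rationally independent, then $H_\ell=\T^\E$ contains the phase
given by Lemma~\ref{lem:orth}.
\end{proof}

\begin{remark}[Comparison with RAC]
\label{rem:rac}
For $K\ne\G$, the hypothesis of Theorem~\ref{thm:scar} is equivalent to
$\operatorname{RAC}(K,\ell)$. At an isolating phase, every eigenfunction
vanishes at a vertex where $K$ meets an outside edge. By
Lemma~\ref{lem:support}(ii), it is then determined by one derivative along $K$
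at that vertex, and its support is all of $K$. The eigenvalue is thus simple,
although no proof here uses this fact.
\end{remark}

\section{Polynomial rates for Diophantine lengths}
\label{sec:rate}

The group $H_\ell$ is a torus of some dimension $r$. Identify it with $\T^r$ by
a Lie group isomorphism, so that $t\mapsto t\ell$ becomes $t\mapsto t\nu$ with
$\nu\in\R^r$.

\begin{definition}[\cite{Nguyen}]
Let $r\ge2$ and $\tau>r-1$. The flow is \emph{Diophantine with exponent $\tau$}
if, for some $\gamma>0$, we have $|m\cdot\nu|\ge\gamma|m|^{-\tau}$ for all
nonzero $m\in\Z^r$.
\end{definition}

As in~\cite{Nguyen}, we use the filling-time theorem of Dumas and
Fischler~\cite[Section~3]{DF}: for such a flow there is $C_0$ such that, for all
small $\rho>0$, every orbit segment of duration $C_0\rho^{-\tau}$ is
$\rho$-dense in $\T^r$.

\begin{theorem}[Rate of concentration]
\label{thm:rate}
Let $K$ be primitive, and suppose that $H_\ell$ contains a $K$-isolating phase.
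If $r\ge2$ and the flow is Diophantine with exponent $\tau$, the eigenfunctions
of Theorem~\ref{thm:scar} can be chosen with
\[
\|u_n\|^2_{L^2(\G\setminus K)}\le Ck_n^{-2/\tau}.
\]
If $r=1$, they can be chosen to vanish outside $K$.
\end{theorem}

\begin{proof}
If $r\ge2$, the filling-time theorem gives $t_n\in[n,2n]$ with
$\varepsilon_n\le Cn^{-1/\tau}$. If $r=1$, the flow is periodic and covers
$H_\ell$, so we can take $\varepsilon_n=0$. Use these times in
Proposition~\ref{prop:transfer} and in the proof of Theorem~\ref{thm:scar}.
\end{proof}

\section{Observability and graph geometric control}
\label{sec:control}

By the standard duality~\cite[Chapter~11]{TW}, equation \eqref{eq:control} is
exactly controllable in time $T$ if and only if, for some $C_T$,
\begin{equation}
\label{eq:obs}
\|z\|_{L^2(\G)}^2\le C_T\int_0^T\|e^{-itA}z\|_{L^2(\omega)}^2\dd t
\qquad\text{for all }z\in L^2(\G).
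\end{equation}

A \emph{ray} moves along the edges, turns back at exterior vertices, and leaves
an interior vertex by any bond other than the reverse of the one it arrived on.
GGCC requires that all sufficiently long rays meet $\omega$. The next lemma is
part of~\cite[Theorem~1.2]{ADJL}.

\begin{lemma}[Primitive obstructions]
\label{lem:ggcc}
GGCC holds if and only if every primitive subgraph meets $\omega$.
\end{lemma}

\begin{proof}
A ray can stay in a primitive subgraph forever, so GGCC forces each of them to
meet $\omega$. Conversely, suppose that each of them does. The edges disjoint
from $\omega$ then form a forest with at most one exterior vertex per tree.
Apart from its first and last edges, a ray avoiding $\omega$ lies in one of
these trees. There it cannot revisit a vertex without turning back, and so it
turns back at most once. Its length is therefore bounded.
\end{proof}

\subsection{Necessity}

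\begin{proposition}
\label{prop:necessity}
If $\ell$ is rationally independent and GGCC fails, then \eqref{eq:obs} fails
for every $T>0$.
\end{proposition}

\begin{proof}
Take a primitive $K$ disjoint from $\omega$. Lemma~\ref{lem:orth} gives a
$K$-isolating phase $\theta$, and Kronecker's theorem gives $t_n\to+\infty$ with
$t_n\ell\to\theta$. The normalized eigenfunctions of
Proposition~\ref{prop:transfer} satisfy
\begin{equation}
\label{eq:fail}
\int_0^T\|e^{-itA}u_n\|_{L^2(\omega)}^2\dd t
=T\|u_n\|_{L^2(\omega)}^2\le CT\varepsilon_n^2\longrightarrow0,
\end{equation}
which is incompatible with \eqref{eq:obs}.
\end{proof}

The same proof works for any $\ell$ such that $H_\ell$ contains a $K$-isolating
phase for some primitive $K$ disjoint from $\omega$. If the flow is also
Diophantine with exponent $\tau$, Theorem~\ref{thm:rate} bounds the integral in
\eqref{eq:fail} by $CT\Lambda_n^{-1/\tau}$, where $\Lambda_n=k_n^2$. This is the
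bound of~\cite{Nguyen} on the observation of states with energy at most
$\Lambda_n$.

\subsection{Sufficiency}

We use the following abstract criterion~\cite[Section~6.6]{TW}. Let $A$ be a
self-adjoint operator with compact resolvent, and let $B$ be a bounded operator
that annihilates no eigenvector of $A$. Suppose that, for some
$\eta,c,\lambda_0>0$,
\begin{equation}
\label{eq:hautus}
\|u\|^2\le\eta^2\|(A-\lambda)u\|^2+c\|Bu\|^2
\qquad(u\in\dom A,\ \lambda\in\R,\ |\lambda|\ge\lambda_0).
\end{equation}
Then for every $T>\pi\eta$ there is $C_T$ such that
$\|z\|^2\le C_T\int_0^T\|Be^{-itA}z\|^2\dd t$ for all $z$.

\begin{proposition}[\cite{ADJL}]
\label{prop:sufficiency}
For any $\ell$, GGCC implies \eqref{eq:obs} for every $T>0$.
\end{proposition}

\begin{proof}
Let $P_\omega$ project $\C^\B$ onto the bonds of the edges that meet $\omega$.
By Lemmas~\ref{lem:support}(i) and~\ref{lem:ggcc}, $P_\omega$ is injective on
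every $W(\theta)$. Compactness of $\T^\E\times\{|a|=1\}$ gives
\begin{equation}
\label{eq:finite}
|a|\le C\bigl(|a-SD(\theta)a|+|P_\omega a|\bigr)
\qquad(a\in\C^\B,\ \theta\in\T^\E).
\end{equation}

Let $u\in\dom A$, $k>0$ and $f=(A-k^2)u$. The functions $w_b$ of
Section~\ref{sec:prelim} solve $w_b'=ikw_b+if_b/(2k)$. With $a=w(0)$, it follows
that $w_b(x)=a_be^{ikx}+O(\|f\|/k)$ uniformly in $x$. By \eqref{eq:split} and
\eqref{eq:vertex},
\begin{equation}
\label{eq:approx}
\|u-\Phi_ka\|+|a-SD(k\ell)a|\le Ck^{-1}\|(A-k^2)u\| .
\end{equation}
Each edge meeting $\omega$ contains an interval of $\omega$. So, for large $k$,
\eqref{eq:mass} gives $|P_\omega a|\le C\|\Phi_ka\|_{L^2(\omega)}$ and
$\|\Phi_ka\|\le C|a|$. Combining these bounds with \eqref{eq:finite} and
\eqref{eq:approx}, we obtain
\[
\|u\|\le Ck^{-1}\|(A-k^2)u\|+C\|u\|_{L^2(\omega)}
\qquad\text{for large }k .
\]
For $\lambda<0$ we have $\|u\|\le|\lambda|^{-1}\|(A-\lambda)u\|$, since $A\ge0$.
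Thus \eqref{eq:hautus} holds with $B=\mathbf 1_\omega$ and any $\eta>0$, once
$\lambda_0$ is large.

It remains to check that no eigenfunction vanishes on $\omega$. If
$a\in W(k\ell)$, $k>0$, and $\Phi_ka=0$ on $\omega$, then $P_\omega a=0$ and
hence $a=0$. An eigenfunction with eigenvalue $0$ is a nonzero constant. The
criterion therefore applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Combine Propositions~\ref{prop:necessity} and~\ref{prop:sufficiency}. The
rationally dependent vectors $\ell$ lie in countably many hyperplanes, so they
have measure zero.
\end{proof}

\subsection{Bounded potentials}

\begin{corollary}
\label{cor:potential}
Let $\ell$ be rationally independent and $q\in L^\infty(\G;\R)$. If GGCC fails,
then $i\partial_ty=(A+q)y+\mathbf 1_\omega h$ is exactly controllable in no time
$T>0$.
\end{corollary}

\begin{proof}
Take $K$, $\theta$, $k_n$ and $u_n$ as in the proof of
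Proposition~\ref{prop:necessity}. Since
$\|(A+q-k_n^2)u_n\|\le\|q\|_\infty$, the self-adjoint operator $A+q$ has an
eigenvalue within $\|q\|_\infty$ of $k_n^2$. A corresponding normalized
eigenfunction $v_n$ satisfies $\|(A-k_n^2)v_n\|\le2\|q\|_\infty$. By
\eqref{eq:approx}, there are vectors $c_n$ with
\[
\|v_n-\Phi_{k_n}c_n\|\to0,
\qquad
c_n-SD(k_n\ell)c_n\to0 .
\]
They are bounded by \eqref{eq:mass}. Since $k_n\ell\to\theta$, identity
\eqref{eq:factor} gives $Pc_n\to0$. Hence $\|v_n\|_{L^2(\omega)}\to0$, and
observability for $A+q$ fails as in \eqref{eq:fail}.
\end{proof}

Together with~\cite[Theorem~1.9]{ADJL}, which gives controllability in every
time under GGCC for bounded potentials, this extends Theorem~\ref{thm:control}
to $A+q$.

\section{Discussion and scope}
\label{sec:discussion}

Both simplifications come from the unitarity of $S$. Lemma~\ref{lem:orth} takes
the place of the uniqueness results for supported eigenfunctions and the
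degenerate perturbation argument in~\cite[Sections~3 and~4]{Nguyen}.
Lemma~\ref{lem:near} takes the place of the smooth eigenphase, its derivative
formula, transversality and the flow box in~\cite[Section~5]{Nguyen}. Because
that lemma and \eqref{eq:factor} give bounds linear in the phase error, the
polynomial rate needs no separate local analysis.

Rational independence enters only to ensure that $H_\ell$ contains an isolating
phase. We do not classify the controllable graphs with rationally dependent
lengths, and we claim no polynomial rate from rational independence alone.

\end{document}
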